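# Stochastic Gradient Descent Makes Contrastive Learning Forget Simple Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When augmentations of different inputs do not overlap, the contrastive loss has many global minimizers, and the training algorithm decides whether a useful one is returned. Analyses of gradient flow and of norm regularization predict that it returns a simple one. We prove that minibatch SGD on the spectral contrastive loss has the opposite long-run bias. After the loss has converged, sampling noise moves the representation along the set of minimizers, away from the features that the model expresses most easily. Weight decay $\lambda$ halts this drift at features of variance about $\sqrt{\lambda B/\eta}$, where $B$ is the batch size and $\eta$ the step size.

The results hold for small steps and large batches. They cover representations that are linear in fixed features, and smooth networks of any architecture with a faint skip connection and bounded hidden weights. For the hypercube example of Saunshi et al. (2022) with a wide two-layer network we obtain a phase diagram. The ratio $\lambda B/\eta$ selects the degree of the polynomials that are learned, so the label is recovered in one phase and erased in the next, at the same optimal loss.

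## 1 Introduction

Contrastive learning trains a representation to agree on augmentations of one input while telling different inputs apart. Its first guarantees required augmentations of inputs from the same class to overlap (Arora et al., 2019; HaoChen et al., 2021a). Saunshi et al. (2022) gave evidence that standard augmentations barely overlap, and proved that without overlap some global minimizers are useless downstream. They concluded that a theory must account for both the function class and the training algorithm.

Much has since been learned about the function class, but their observations about the algorithm have remained open. They found that continuing to minimize the loss can damage transfer. On a Boolean hypercube, the accuracy of one two-layer network depended strongly on the optimizer, and weight decay raised it from 74% to 90% with almost no change in the loss. They posed this example, and the inclusion of training procedures in transfer bounds, as open problems.

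The natural conjecture is that training has a simplicity bias, which picks the useful minimizer whenever the label is simple. This leads to three questions. *Does SGD remain at the minimizer it first reaches? Does its noise favor simple minimizers? Can the hyperparameters alone decide whether a label is learned?* We show that the first two answers are negative and the third is positive.

- **Forgetting.** Without weight decay, SGD gives up strong invariant features in favor of faint ones while the loss stays optimal. This happens even if training starts arbitrarily close to a perfect representation.
- **Band selection.** With weight decay, SGD settles on a band of the kernel spectrum near $\sqrt{\lambda B/\eta}$. Minimizing the regularized objective would select the top of the spectrum.
- **Faint shortcuts.** A few random bits shared by the two views can erase every label of the original data. The guarantee of erasure gets stronger as the amplitude of the bits decreases.

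**Organization.** Section 2 defines the loss and the algorithm. Section 3 solves a simple case exactly. Section 4 states the general bounds, and Section 5 applies them to the hypercube and to hash pixels. Proofs are in the appendices.

### 1.1 Related work

HaoChen and Ma (2023) and Parulekar et al. (2023) prove transfer for minimizers over restricted classes, and Cabannes et al. (2023) study minimizers with a kernel norm penalty. On the algorithmic side, Wen and Li (2021) analyze feature learning in a sparse coding model. Simon et al. (2023) show for a related loss that gradient flow from small initialization learns the top eigenmodes first. Shared random bits suppress other features in experiments (Chen et al., 2021), and Xue et al. (2023) attribute feature suppression to simplicity bias. Our mechanism acts on a longer time scale and suppresses the easy features.

The slow motion of SGD along a manifold of minimizers was studied by Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022), the last building on Katzenberger (1991). Our Lemma B.1 uses the method of Li et al. That multiplicative noise shrinks coordinates is an idea from HaoChen et al. (2021b). Arditi et al. (2026) study how noise and weight decay choose among factorizations of a fixed function, whereas here the function itself changes. The closest work is Liu et al. (2023), who show for language models that SGD drifts toward flat minimizers and give evidence that these transfer better. For contrastive learning we find that the drift destroys transfer.

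In the language-model and label-noise settings the noise covariance is proportional to the Hessian, which makes the drift a gradient flow. That proportionality fails here. Our main technical contribution is a volume argument that controls the drift globally without it.

## 2 Preliminaries

**Augmentations.** An input $\bar x$ is drawn from a distribution on a finite set $\bar{\mathcal X}$, such as a training set. Two augmentations $x,x^+$, which lie in a finite set $\mathcal X$, are drawn independently given $\bar x$. Every point of either set has positive probability. Functions on $\mathcal X$ carry the $L^2$ norm of the law of $x$, and matrices carry the Frobenius norm. A function $g$ is *invariant* if $g(x)=g(x^+)$ almost surely. For disjoint augmentations the invariant functions form a space of dimension $|\bar{\mathcal X}|$.

**Contrastive loss.** The representation is $f(x)=W^\top\phi_\omega(x)\in\mathbb R^d$, where $d\ge2$ and $\phi_\omega(x)\in\mathbb R^D$ is the last hidden layer. The parameters are $\theta=(W,\omega)$. The features are *fixed* if there is no $\omega$. Write $\Sigma=\mathbb E ff^\top$ and $f_{\mathcal A}(\bar x)=\mathbb E[f(x)\mid\bar x]$. The spectral loss of HaoChen et al. (2021a) equals $4\ell-d$, where
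$$\ell=\tfrac14\|\Sigma-I\|^2+\tfrac12\,\mathbb E\|f(x)-f_{\mathcal A}(\bar x)\|^2 .$$
Thus $\ell=0$ exactly when the coordinates of $f$ are orthonormal and invariant. Put
$$C=\mathbb E\,\phi\phi^\top,\qquad N=\mathbb E\,(\phi-\phi_{\mathcal A})(\phi-\phi_{\mathcal A})^\top\preceq C,\qquad V=\ker N .$$
Then $\nabla_W\ell=CW(\Sigma-I)+NW$, and $w^\top\phi$ is invariant exactly when $w\in V$. For fixed features we discard redundant directions, so that $C\succ0$, and we assume $n=\dim V\ge d$.

**Algorithm.** Each step draws $B$ independent pairs $(x_i,x_i^+)$ and sets $\theta_{t+1}=\theta_t-\eta(\hat g_t+\lambda\theta_t)$, where $\hat g_t$ is the gradient of
$$-\frac1{2B}\sum_i f(x_i)^\top f(x_i^+)+\frac1{4B(B-1)}\sum_{i\ne j}\big(f(x_i)^\top f(x_j^+)\big)^2 .$$
This is the usual unbiased estimate of $\nabla\ell$, with no added noise. The initialization $\theta_0$ may have any distribution with a density. We hold
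$$\mu=\lambda B/\eta\ge0$$
fixed and run $T=\lfloor\tau B/\eta^2\rfloor$ steps. For a function $c\ge0$ of the parameters, we write $\operatorname{Avg}[c]\le a$ if for every $\zeta>0$
$$\lim_{\tau\to\infty}\limsup_{B\to\infty}\limsup_{\eta\to0}\ \Pr\Big[\frac1T\sum_{t<T}c(\theta_t)>a+\zeta\Big]=0. \tag{1}$$

**Downstream task.** Let $P_f$ be the orthogonal projection onto the span of the coordinates of $f$. A label $y$ with $\|y\|=1$ has *explained variance*
$$\operatorname{ev}(f;y)=\|P_fy\|^2=1-\min_w\mathbb E(w^\top f-y)^2 .$$
For an invariant $\pm1$ label, the linear classification error is at most $1-\operatorname{ev}$. If $\operatorname{ev}=0$, no linear probe has smaller squared error than the zero predictor.

**Simple features.** The kernel operator is $Kg(x)=\mathbb E_{x'}[\phi(x)^\top\phi(x')g(x')]$. Its nonzero eigenvalues are those of $C$. Expressing a unit eigenfunction with eigenvalue $\kappa$ takes weights of squared norm $1/\kappa$. We call it simple when $\kappa$ is large and faint when $\kappa$ is small.

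## 3 Warm-up: an exactly solvable case

**Example 1.** The input has independent centered coordinates, and $\phi(x)=x$. For $i\le n$, coordinate $i$ takes the values $0,\pm\sqrt{3\kappa_i}$ with probabilities $\frac23,\frac16,\frac16$. Augmentation preserves these coordinates and rescales the others by a nonconstant random factor.

Any $d$ of the preserved coordinates give a global minimizer. The next theorem identifies the ones that SGD keeps.

**Theorem 3.1.** *Suppose, as in Example 1, that the features are fixed, that $CV\subseteq V$, and that $\mathbb Eg^4=3(\mathbb Eg^2)^2$ for every invariant $g=w^\top\phi$. Let $u_1,\dots,u_n$ be an orthonormal basis of these functions with $Ku_i=\kappa_iu_i$, and put*
$$p(\kappa)=\frac{d+1}2\,\kappa+\frac\mu\kappa .$$
*Let $\mathcal I$ index the $d$ smallest values $p(\kappa_i)$, and suppose these are strictly smaller than the rest. Then $\operatorname{Avg}\big[d-\sum_{i\in\mathcal I}\operatorname{ev}(f;u_i)\big]=0$.*

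Since $p$ is convex, SGD selects $d$ consecutive eigenvalues around $\sqrt{2\mu/(d+1)}$. With no weight decay it selects the $d$ *smallest*. By contrast, minimizers of $\ell+\frac\lambda2\|W\|^2$ select the $d$ largest as $\lambda\to0$.

**Why noise favors faint features.** The following is a heuristic. Near a minimizer, one step multiplies row $i$ of $W$ by about $(1-\eta\lambda)I-\eta\kappa_i(\hat\Sigma-I)$, where $\hat\Sigma$ is the batch covariance. Fluctuations in a multiplicative factor cause shrinkage, here proportional to $\kappa_i^2$. The covariance therefore falls slightly short of $I$, and the shortfall restores each row at a rate proportional to $\kappa_i$. Faint features gain more than they lose, unless weight decay removes them first.

This agrees with the preference of SGD for flat minimizers. For fixed features, the Hessian at a minimizer has trace $d\operatorname{tr}N+(d+1)\operatorname{tr}(P_fK)$. The flattest minimizer is thus the one least aligned with the kernel.

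## 4 The inductive bias of SGD

In general the noise depends on the fourth moments of the current representation, and invariant features are correlated with non-invariant ones. We show that the trade-off of Theorem 3.1 survives as an inequality.

Let $R\ge1$ satisfy $\mathbb Eg^4\le R(\mathbb Eg^2)^2$ for all invariant $g=w^\top\phi$. The value $R=1/\min_{\bar x}\Pr[\bar x]$ always works, and $R=3$ works for linear functions of independent signs.

**Definition 4.1 (Cost).** For a threshold $s>0$, let
$$m_s=\operatorname{tr}\big(P_fK(K+s)^{-1}\big),\qquad \operatorname{cost}_s=\frac{s\,m_s^2}{36R^3d^2}+\mu\|W\|^2 .$$

The quantity $m_s\in[0,d]$ is a soft count of the directions of $f$ with eigenvalue above $s$. It controls all simple labels at once. If $y=w^\top\phi$ and $\|y\|=1$, Cauchy–Schwarz in the inner product $C+s$ gives $\langle u,y\rangle^2\le(1+s\|w\|^2)\langle u,K(K+s)^{-1}u\rangle$ for all $u$. Hence
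$$\operatorname{ev}(f;y)\le(1+s\|w\|^2)\,m_s. \tag{2}$$

### 4.1 Fixed features

**Definition 4.2 (Blocks).** A *block* is a subspace $\mathcal S\subseteq\mathbb R^D$ that is preserved by $C$ and $N$ and has $n_{\mathcal S}=\dim(\mathcal S\cap V)\ge1$. With $\Pi_{\mathcal S}$ the projection onto $\mathcal S\cap V$, put
$$\kappa=\frac{\operatorname{tr}(\Pi_{\mathcal S}C)}{n_{\mathcal S}},\qquad \bar\kappa=\frac{\operatorname{tr}(\Pi_{\mathcal S}C^2)}{\operatorname{tr}(\Pi_{\mathcal S}C)},\qquad \operatorname{price}(\mathcal S)=\frac{Rd^2}2\,\bar\kappa+\frac{\mu d}\kappa .$$
The block is *repeated* if there are $d\,n_{\mathcal S}$ mutually orthogonal blocks on which $(C,N)$ is the same as on $\mathcal S$ up to isometry.

Both $\kappa$ and $\bar\kappa$ measure the variance of the invariant features in the block. Neither exceeds the largest eigenvalue of $C$ on $\mathcal S$. The whole space is always a block, and symmetries of the data produce repeated ones.

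**Theorem 4.1.** *For fixed features, $\operatorname{Avg}[\ell]=0$, and the following hold for every $s>0$.*

*(a) If the eigenvalues of $C$ and the nonzero eigenvalues of $N$ lie in $[\kappa_0,1]$, then*
$$\operatorname{Avg}[\operatorname{cost}_s]\le\operatorname{price}(\mathbb R^D)+c/n,$$
*where $c$ depends only on $d,R,\kappa_0$ and $\mu$.*

*(b) Every repeated block $\mathcal S$ satisfies $\operatorname{Avg}[\operatorname{cost}_s]\le\operatorname{price}(\mathcal S)$.*

Part (a) assumes no symmetry. It is informative when there are many invariant features and $R$ does not grow with their number. For instance, let $\lambda=0$ and suppose all but $k$ eigenvalues of $C$ are at most $2\kappa_0$. Then $\bar\kappa\le2\kappa_0+k/(n\kappa_0)$. Taking $s=\|w\|^{-2}$ in (2), every unit label $y=w^\top\phi$ satisfies
$$\operatorname{Avg}[\operatorname{ev}(f;y)^2]\le\big(144R^4d^4\kappa_0+O(1/n)\big)\|w\|^2 .$$
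For small $\kappa_0$ and large $n$, the strong features are therefore lost even if they are perfectly invariant.

Part (b) has no error term, and one repeated block suffices whatever the rest of the spectrum is.

**Proof idea.** On the manifold of minimizers, SGD follows a deterministic flow. An identity for $\|W\|^2$ shows that the average shortfall of $\Sigma$, suitably scaled, is at least the cost. This shortfall expands volume in every block, and noise and weight decay offset at most the block's price. The manifold is compact, so volume cannot grow forever. The average cost therefore cannot exceed the price.

### 4.2 Trained features

The same bound holds when the hidden layers learn. It needs no assumption on the loss landscape or on the shape of the set of minimizers. Here $K$ is the kernel of the *current* last hidden layer, and $R=1/\min_{\bar x}\Pr[\bar x]$.

**Theorem 4.2.** *Let $\phi_\omega$ be smooth in $\omega$. Suppose $d$ of its coordinates form a vector $\psi$ that does not depend on $\omega$, is invariant, satisfies $\mathbb E\psi\psi^\top=\kappa I$ with $\kappa>0$, and is orthogonal in $L^2$ to the other coordinates for every $\omega$. Then for every $s>0$,*
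$$\operatorname{Avg}[\ell]=0\qquad\text{and}\qquad\operatorname{Avg}[\operatorname{cost}_s]\le\frac{Rd^2}2\,\kappa+\frac{\mu d}\kappa ,$$
*where the event in (1) is intersected with $\{\max_{t\le T}\|\omega_t\|\le\rho\}$ for an arbitrary $\rho<\infty$. If $\lambda=0$, and $\phi_\omega$ and each of its derivatives are bounded in $\omega$, one may take $\rho=\infty$.*

**Takeaways.** When $\Sigma=I$, the mass of $f$ on eigenvalues of $K$ above $s$ is at most $2m_s$. Its mass on eigenvalues below $s$ is at most $s\|W\|^2$. Suppose a repeated block, or the vector $\psi$, has variances of order $\sqrt\mu$. Then the average mass outside $[\sqrt\mu/L,\ L\sqrt\mu]$ is $O_{R,d}(L^{-1/2})$. A label can therefore be lost because it is too hard for the model, and also because it is too easy.

## 5 Revisiting the hypercube and hash pixels

### 5.1 The hypercube with a two-layer network

In the example of Saunshi et al. (2022), $\bar x$ is uniform on a Boolean hypercube of dimension greater than $k$. Augmentation preserves the first $k$ coordinates and multiplies the others by a random $\alpha\in(0,1]$. We take $\alpha$ uniform on a finite set with at least two elements, $d=k\ge3$, and the label $y=x_1$.

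We train the output layer of an infinitely wide two-layer network. Its kernel is
$$\mathbb E_{a,b}\ \sigma(\sqrt\gamma\,a^\top x+b)\,\sigma(\sqrt\gamma\,a^\top x'+b),$$
where $a$ and $b$ are standard Gaussian and $\gamma$ is the variance of the first-layer weights. The activation $\sigma$ is smooth, is not a polynomial, and has bounded derivatives. Let $P_j$ project onto the polynomials of degree at most $j$ on $\mathcal X$. Below, $u\ll v$ means that $u/v\to0$ as $\gamma\to0$.

**Corollary 5.1.** *In this setting $\operatorname{Avg}[\ell]=0$, and as $\gamma\to0$:*

*(a) If $\gamma^{2j+1}\ll\mu\ll\gamma^{2j-1}$ with $1\le j\le k-1$, the representation consists of polynomials of pure degree $j$:*
$$\operatorname{Avg}\big[d-\operatorname{tr}\big(P_f(P_j-P_{j-1})\big)\big]\to0 .$$

*(b) If $\gamma^3\ll\mu\ll\gamma$, then $\operatorname{Avg}[1-\operatorname{ev}(f;y)]\to0$.*

*(c) If $\mu\ll\gamma^3$, then $\operatorname{Avg}[\operatorname{ev}(f;y)]\to0$. For $\mu=0$ this also holds for the tangent kernel (Jacot et al., 2018), which describes training both layers.*

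For small $\gamma$ this network can express every function on $\mathcal X$. The phases share the same data, function class and loss value, so no bound in terms of those quantities can distinguish them. At fixed weight decay, changing the batch size alone moves the outcome from perfect transfer to none.

### 5.2 Hash pixels

Saunshi et al. (2022) also wrote a hash of each image into a few of its pixels. To model this, take any finite dataset of vectors with any augmentations. Append $\varepsilon z$ to both views, where $z$ is uniform on $\{\pm1\}^q$ and independent of everything else.

**Corollary 5.2.** *Let $\lambda=0$, and let $y$ be a unit-norm function of the original view $x$.*

*(a) Suppose the features are fixed and their kernel is continuous, strictly positive definite and invariant under orthogonal maps. If $\binom q{\lfloor q/2\rfloor}\ge d|\bar{\mathcal X}|$, then $\operatorname{Avg}[\operatorname{ev}(f;y)]\to0$ as $\varepsilon\to0$.*

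*(b) Let $q=d$ and $\phi_\omega=(\tanh(\omega_1x+\omega_2),\,x,\,\varepsilon z)$, with any finite width and all weights trained. If $y=w^\top x$, then $\operatorname{Avg}[\operatorname{ev}(f;y)^2]\le72R^4d^4\|w\|^2\varepsilon^2$.*

Part (a) covers the usual kernels of wide fully connected networks with biases, at any depth. In part (b) the network learns its features, and it loses a label that its last layer could read directly from the input.

## 6 Conclusion

When the spectral contrastive loss has many minimizers, SGD does not keep the first one it finds. Its long-run choice balances sampling noise against weight decay, and the noise works against simple features. Weight decay and early stopping can therefore matter for transfer even with unlimited data.

The theorems are asymptotic in $\eta$ and $B$, and their constants depend on $R$, which can be large. Failure of transfer is measured in squared error. Theorem 4.2 requires the faint features to bypass the hidden layers. We have not analyzed Adam or the SimCLR loss, so we do not claim to account for the numbers reported by Saunshi et al. Finding the corresponding law in those settings is the next problem.

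## A The gradient noise

This appendix applies to both fixed and trained features. Write $\ell=\frac12\|r\|^2$ with residual
$$r=\big(Z/\sqrt2,\ f(x)-f_{\mathcal A}(\bar x)\big),\qquad Z=\Sigma-I .$$
The first component is a symmetric matrix, and the second is an $L^2$ function of $(\bar x,x)$. Let $\Pi_\Sigma$ project onto the first. Let $J$ be the Jacobian of $r$ in $\theta$, and let $\Theta=JJ^\top$. For a random augmentation $x$, put
$$\xi=f(x)f(x)^\top-I,\qquad\tilde\xi=(\xi/\sqrt2,\,0),\qquad Q=\mathbb E\xi^2 .$$
The $W$-component of $J^\top\tilde\xi$ is $CW\xi$. Finally, define
$$h=\mathbb E\int_0^\infty\|\Pi_\Sigma\Theta e^{-t\Theta}\tilde\xi\|^2\,dt .$$

**Lemma A.1.** *On bounded sets of parameters, uniformly in $B$, the gradient $\hat g$ is bounded and*
$$\mathbb E\Big\|\hat g-\frac1B\sum_iJ^\top\tilde\xi_i\Big\|^2=O(\|r\|^2+B^{-2}).$$
*Hence every bounded bilinear form $\beta$ satisfies*
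$$\mathbb E\beta[\hat g,\hat g]=B^{-1}\,\mathbb E\beta[J^\top\tilde\xi,J^\top\tilde\xi]+O(\|r\|+B^{-3/2}).$$

*Proof.* Let $f_i=f(x_i)$, and let $D_i$ be the average of the parameter Jacobians of $f$ at $x_i$ and $x_i^+$. The sets are finite, so $f(x_i^+)=f_i+O(\|r\|)$. Differentiating the batch loss gives
$$\hat g=\frac1{B(B-1)}\sum_{i\ne j}D_i^\top\xi_jf_i+O(\|r\|).$$
On symmetric matrices, the random linear map $S\mapsto D_i^\top Sf_i$ has mean $S\mapsto J^\top(S/\sqrt2,0)$ up to $O(\|r\|)$. Also $\mathbb E\xi_j=Z=O(\|r\|)$. Centering both factors leaves the stated main term, an error $O(\|r\|)$, and a degenerate U-statistic with second moment $O(B^{-2})$. The second claim follows from independence and Cauchy–Schwarz. ∎

**Lemma A.2.** *If $r=0$, then $\operatorname{tr}Q\le Rd^2$ and $h+\mu\|W\|^2\ge\operatorname{cost}_s$.*

*Proof.* Here $Q=\mathbb E\|f\|^2ff^\top-I$, so $\operatorname{tr}Q\le\mathbb E\|f\|^4\le Rd^2$. For orthonormal $u,u'\in\mathbb R^d$, write $f_u=u^\top f$ and $a=\operatorname{Var}(f_u^2)^{1/2}$. Then
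$$u^\top Qu\ge a^2+\mathbb Ef_u^2f_{u'}^2\ge a^2+(1-a\sqrt R)_+\ge\frac1{4R}.$$

Let $\beta=\mathbb E\langle\tilde\xi,\Theta(\Theta+s)^{-1}\tilde\xi\rangle$. By Cauchy–Schwarz,
$$\beta=\mathbb E\int_0^\infty e^{-st}\langle\tilde\xi,\Pi_\Sigma\Theta e^{-t\Theta}\tilde\xi\rangle\,dt\le\sqrt{h\operatorname{tr}Q/(4s)} .$$
For a lower bound we use
$$\langle\tilde\xi,\Theta(\Theta+s)^{-1}\tilde\xi\rangle=\max_v\ 2\langle J^\top\tilde\xi,v\rangle-\|Jv\|^2-s\|v\|^2 .$$
Take $v=\frac13(C+s)^{-1}CW\xi$ in the $W$-coordinates and zero elsewhere. Since $W^\top CW=I$,
$$\|Jv\|^2\le2\|W^\top Cv\|^2+\operatorname{tr}(v^\top Nv)\le3\operatorname{tr}(v^\top Cv).$$
The matrix $G_s=W^\top C(C+s)^{-1}CW$ has trace $m_s$, and we obtain $\beta\ge(\frac23-\frac13)\operatorname{tr}(G_sQ)\ge m_s/(12R)$. Thus $h\ge4s\beta^2/(Rd^2)\ge sm_s^2/(36R^3d^2)$. ∎

## B Proofs for fixed features

Let $\Pi$ project onto $V$, and let $M=\Pi C\Pi$. Write $V^d$ for the matrices with $d$ columns in $V$. The minimizers form the compact manifold
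$$\mathcal M=\{W\in V^d:W^\top MW=I\}.$$
On $\mathcal M$ the Hessian is $J^\top J$, and its kernel is the tangent space. The orthogonal complement of the tangent space inside $V^d$ is $\{MWS:S=S^\top\}$. Near $\mathcal M$, the quantities $\ell$, $\|\nabla\ell\|^2$ and $\operatorname{dist}(\cdot,\mathcal M)^2$ are comparable.

We use two known facts.

**(F1)** The gradient flow of an analytic function with compact sublevel sets converges, by Łojasiewicz's theorem. The starting points whose limit has a negative Hessian eigenvalue form a null set (Lee et al., 2019, applied to the time-one map).

**(F2)** Suppose a smooth loss has a compact manifold of minimizers, on which the kernel of the Hessian is the tangent space. Then its basin under gradient flow is open, and the limit map $\Phi$ is $C^2$ there. It satisfies $D\Phi\,\nabla\ell=0$, and on the manifold $D\Phi$ is the orthogonal projection onto the tangent space (Falconer, 1983; Li et al., 2022).

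### B.1 The slow flow

For $W\in\mathcal M$, let $\delta(t)=e^{-tJ^\top J}J^\top\tilde\xi$. Explicitly,
$$\delta(0)=CW\xi,\qquad\dot\delta=-N\delta-CWE,\qquad E=W^\top C\delta+\delta^\top CW. \tag{3}$$
Both $\delta$ and $E$ decay exponentially. Moreover $E/\sqrt2=\Pi_\Sigma\Theta e^{-t\Theta}\tilde\xi$, so $h=\frac12\mathbb E\int_0^\infty\|E\|^2dt$. Define
$$b(W)=MW\Lambda-Y-\mu W,\qquad Y=\Pi C\,\mathbb E\int_0^\infty\delta E\,dt, \tag{4}$$
where $\Lambda=\Lambda(W)$ is the symmetric matrix that makes $b$ tangent to $\mathcal M$. The field $b$ is smooth because $J$ has constant rank on $\mathcal M$.

**Lemma B.1.** *Almost surely $\Phi(W_0)\in\mathcal M$, and its law has a density on $\mathcal M$. Let $W(\cdot)$ solve $\dot W=b(W)$ from this point. Let $c$ be locally bounded, and continuous near $\mathcal M$. Then $\frac1T\sum_{t<T}c(W_t)\to\frac1\tau\int_0^\tau c(W(u))\,du$ in probability, as $\eta\to0$ and then $B\to\infty$.*

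*Proof.* **Step 1: reaching $\mathcal M$.** Put $F=C^{1/2}W$ and $A=I-C^{-1/2}NC^{-1/2}$. Then $0\preceq A\preceq I$, and $\ell=\frac14\|FF^\top-A\|^2$ up to a constant. At a critical point, rotate the columns of $F$ to be orthogonal. Each nonzero column is then an eigenvector of $A$, with eigenvalue equal to its squared norm.

If the critical point is not in $\mathcal M$, some column has squared norm $a<1$. The eigenvalue 1 has multiplicity $n\ge d$, so it has a unit eigenvector orthogonal to all the columns. Adding $t$ times this vector to that column changes $\ell$ by $(a-1)t^2/2+O(t^4)$. By (F1), gradient flow almost surely converges to $\mathcal M$.

By (F2), $\Phi$ is a submersion near $\mathcal M$. It is constant along the flow, so it is a submersion on the whole basin. Preimages of null sets are therefore null, which gives the density.

**Step 2: staying near $\mathcal M$.** Fix $W_0$ and $B$. For any $t_0$, the first $t_0/\eta$ steps converge in probability to gradient flow on $[0,t_0]$. Near $\mathcal M$, Taylor expansion gives, for some $c_0>0$,
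$$\mathbb E[\ell_{t+1}^2\mid W_t]\le(1-c_0\eta)\ell_t^2+O(\eta^2\ell_t+\eta^4)\le\ell_t^2+O(\eta^3).$$
We have $\eta^3T\to0$. Apply the maximal inequality for nonnegative supermartingales, and let $t_0\to\infty$ slowly. After $o(T)$ initial steps in a bounded set, $\Phi(W_t)=\Phi(W_0)+o(1)$. From then until step $T$, the distance to $\mathcal M$ is $o(1)$. Both statements hold in probability.

**Step 3: the motion along $\mathcal M$.** The increment of $\Phi(W_t)$ is
$$-\eta D\Phi[\hat g]-\eta\lambda D\Phi[W_t]+\tfrac12\eta^2D^2\Phi[\hat g,\hat g]+o(\eta^2).$$
The first term has conditional mean zero. On $\mathcal M$ we have $D\Phi\,J^\top=0$, so Lemma A.1 bounds its variance by $\eta^2(O(B^{-2})+o(1))$. The total variance over $T$ steps is $O(\tau/B)+o(1)$. By the same lemma, the conditional mean of the increment is
$$\frac{\eta^2}B\Big(\tfrac12\mathbb ED^2\Phi[v,v]-\mu D\Phi[W]+O(B^{-1/2})\Big)+o(\eta^2),\qquad v=CW\xi,$$
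evaluated at $W=\Phi(W_t)$. Doob's and Grönwall's inequalities prove the lemma once the leading term is identified with $b$.

**Step 4: identifying the drift.** Let $W_\epsilon(t)$ be gradient flow from $W+\epsilon v$, with covariance error $Z_\epsilon(t)$. Then $W_\epsilon-W=O(\epsilon)$ and $Z_\epsilon=O(\epsilon e^{-c_1t})$ for some $c_1>0$. Also $(W_\epsilon-W)/\epsilon\to\delta$ and $Z_\epsilon/\epsilon\to E$ pointwise. Since $\Pi N=0$, dominated convergence gives
$$\Phi(W+\epsilon v)-W=\epsilon MW\xi-\int_0^\infty\Pi CW_\epsilon Z_\epsilon\,dt=MWS_\epsilon-\epsilon^2\,\Pi C\int_0^\infty\delta E\,dt+o(\epsilon^2),$$
with $S_\epsilon$ symmetric. The curve $\epsilon\mapsto\Phi(W+\epsilon v)$ lies in $\mathcal M$ and has zero initial velocity, so $D^2\Phi[v,v]$ is tangent. Projecting onto the tangent space gives $\frac12\mathbb ED^2\Phi[v,v]=-D\Phi[Y]$. The drift is thus $-D\Phi[Y+\mu W]=b$. ∎

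### B.2 A trace inequality

Solving (3) by variation of constants gives $b(W)=\mathcal L_W[W]$, where $\mathcal L_W$ is the following linear map on $V^d$:
$$\mathcal L_W[U]=MU\Lambda-\int_0^\infty\Pi Ce^{-uN}C\,U\,H(u)\,du-\mu U,$$
$$H(u)=\mathbb E\Big[\xi E(u)-\int_0^\infty E(t)E(t+u)\,dt\Big].$$
For a block $\mathcal S$, this map preserves $(\mathcal S\cap V)^d$. Write $\operatorname{tr}_{\mathcal S}\mathcal L_W$ for its trace there.

**Lemma B.2.** *Along the slow flow, every block satisfies*
$$\operatorname{cost}_s\le\operatorname{price}(\mathcal S)+\frac{\operatorname{tr}_{\mathcal S}\mathcal L_W}{n_{\mathcal S}\kappa}-\frac12\frac d{d\tau}\|W\|^2 .$$

*Proof.* Since $E$ is symmetric, $\operatorname{tr}(W^\top C\delta E)=\frac12\|E\|^2$, and so $\langle W,Y\rangle=h$. By (4) and Lemma A.2,
$$\frac12\frac d{d\tau}\|W\|^2=\operatorname{tr}\Lambda-h-\mu\|W\|^2\le\operatorname{tr}\Lambda-\operatorname{cost}_s. \tag{5}$$
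For $\nu\ge0$, let $S_\nu$ solve $\dot S_\nu=-\nu S_\nu-E$ with $S_\nu(0)=\xi$. Then
$$X_\nu:=\int_0^\infty e^{-u\nu}H(u)\,du=\mathbb E\int_0^\infty S_\nu E\,dt .$$
We have $\langle S_\nu,E\rangle\le-\frac12\frac d{dt}\|S_\nu\|^2$, so $\operatorname{tr}X_\nu\le\frac12\operatorname{tr}Q\le Rd^2/2$.

Let $N=\sum_\nu\nu\,\Pi_\nu$ be the spectral decomposition. The numbers $\operatorname{tr}(\Pi_{\mathcal S}C\Pi_\nu C)$ are nonnegative and sum to $n_{\mathcal S}\kappa\bar\kappa$. Therefore
$$\operatorname{tr}_{\mathcal S}\mathcal L_W=n_{\mathcal S}\kappa\operatorname{tr}\Lambda-\sum_\nu\operatorname{tr}(\Pi_{\mathcal S}C\Pi_\nu C)\operatorname{tr}X_\nu-\mu n_{\mathcal S}d\ \ge\ n_{\mathcal S}\kappa\big(\operatorname{tr}\Lambda-\operatorname{price}(\mathcal S)\big).$$
Combining this with (5) proves the lemma. ∎

### B.3 Proof of Theorem 4.1

Lemma B.1 gives $\operatorname{Avg}[\ell]=0$. Since $\|W\|$ is bounded on $\mathcal M$, Lemmas B.1 and B.2 reduce both parts to an upper bound on the time average of $\operatorname{tr}_{\mathcal S}\mathcal L_W$.

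**Part (b).** Put $m=dn_{\mathcal S}$. Let $U_1,\dots,U_m$ be the components of $W$ in the copies of $\mathcal S$, viewed in the $m$-dimensional space $(\mathcal S\cap V)^d$. All of them solve the same linear equation $\dot U_i=\mathcal L_W[U_i]$. By Liouville's formula, $\Delta=\det(U_1,\dots,U_m)$ satisfies
$$\Delta(\tau)=\Delta(0)\exp\int_0^\tau\operatorname{tr}_{\mathcal S}\mathcal L_W .$$

The function $\Delta$ is a nonzero polynomial on $V^d$, and its zero set is preserved by $W\mapsto WS$ for invertible $S$. The map $(W,S)\mapsto WS$ is a diffeomorphism from $\mathcal M\times\{S\succ0\}$ onto the full-rank matrices in $V^d$. The zero set is therefore null in $\mathcal M$, and $\Delta(0)\ne0$ almost surely. As $\Delta$ is bounded on $\mathcal M$, the integral is bounded above uniformly in $\tau$.

**Part (a).** We first show that
$$\operatorname{div}_{\mathcal M}b=\operatorname{tr}\mathcal L_W+O(1), \tag{6}$$
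where all constants in this part depend only on $d,R,\kappa_0$ and $\mu$.

We have $\|W\|^2\le d/\kappa_0$, and $J$ and its derivative have operator norm $O(1)$. Put $G=W^\top M^2W$, so that $\kappa_0I\preceq G\preceq I$. A vector orthogonal to $\ker J$ has the form $v=MWS+v_\perp$ with $\Pi v_\perp=0$. It satisfies
$$\|Jv\|^2\ge\kappa_0\|v_\perp\|^2,\qquad\|J(MWS)\|=\|GS+SG\|/\sqrt2\ge\kappa_0\|MWS\| .$$
Hence $\|v\|=O(\|Jv\|)$, and the nonzero spectrum of $\Theta$ lies in a fixed compact subinterval of $(0,\infty)$.

Write $\Theta e^{-t\Theta}=\frac1{2\pi i}\oint ze^{-tz}(z-\Theta)^{-1}dz$, with a contour around that interval in the right half-plane. This operator and its derivative along $\mathcal M$ are $O(e^{-c_1t})$ for some $c_1>0$. The definition of $R$ gives $\mathbb E\|\xi\|^2=O(1)$ and $\mathbb E\|D\xi[v]\|^2=O(\|v\|^2)$ for tangent $v$. So $H(u)$ and $DH(u)$ are $O(e^{-c_1u})$. It follows that $Y$, $\Lambda$ and the operator norm of $\mathcal L_W$ are $O(1)$.

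The divergence is the trace over the tangent space of
$$Db[v]=\mathcal L_W[v]+MW\,D\Lambda[v]-\int_0^\infty\Pi Ce^{-uN}CW\,DH(u)[v]\,du .$$
The first term contributes $\operatorname{tr}\mathcal L_W+O(1)$, because the tangent space has codimension $d(d+1)/2$ in $V^d$. The second is normal and contributes nothing. In the third, the integrand is a linear map of $v$ with rank at most $d^2$ and norm $O(e^{-c_1u})$. This proves (6).

The flow is a diffeomorphism of $\mathcal M$, so its Jacobian $\exp\int_0^\tau\operatorname{div}b$ has mean 1 under normalized volume. By Markov's inequality, $\int_0^\tau\operatorname{div}b\le\sqrt\tau$ outside a set of starting points of volume at most $e^{-\sqrt\tau}$. The starting point has a density, so the probability of this set tends to zero. The time average of $\operatorname{tr}\mathcal L_W$ is thus at most $O(1)$. Since $n\kappa\ge n\kappa_0$, part (a) follows. ∎

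### B.4 Proof of Theorem 3.1

Since $CV\subseteq V$, we have $Y=M^2WX_0$ and $E=GS_0+S_0G$, where $G=W^\top M^2W$. Work in an eigenbasis of $G$, with eigenvalues $g_a$. Then $(S_0)_{ab}=e^{-(g_a+g_b)t}\xi_{ab}$. Polarizing the fourth-moment assumption gives $\mathbb E\xi_{ac}\xi_{cb}=\mathbf 1_{a=b}(1+\mathbf 1_{a=c})$. Thus
$$(X_0)_{ab}=\sum_c\mathbb E[\xi_{ac}\xi_{cb}]\,\frac{g_c+g_b}{g_a+2g_c+g_b}=\frac{d+1}2\,\mathbf 1_{a=b}.$$

So $b$ is the negative Riemannian gradient on $\mathcal M$ of
$$\tfrac12\operatorname{tr}W^\top\big(\tfrac{d+1}2M^2+\mu\big)W=\tfrac12\operatorname{tr}F^\top p(M)F,$$
where $F=M^{1/2}W$ has orthonormal columns. At a critical point these columns span an invariant subspace of $p(M)$. Unless it is the subspace indexed by $\mathcal I$, it contains an eigenvector that can be rotated toward an orthogonal eigenvector of smaller eigenvalue outside it. This rotation is a direction of negative curvature. By (F1) the flow almost surely converges to a minimizer, and Lemma B.1 completes the proof. ∎

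## C Proof of Theorem 4.2

We use a perturbed test function (Kushner, 1984). Let $\mathcal E=Rd^2\kappa/2+\mu d/\kappa$, and let $U$ be the $d\times d$ part of $W$ that multiplies $\psi$. Condition on $\theta_0$, for which $U$ is almost surely invertible, and fix $\tau$ and $\zeta\in(0,1)$. Define
$$\Psi=\kappa^{-1}\log|\det U|-\tfrac12\|W\|^2 .$$
This function is bounded above. The set
$$\mathcal K=\{\theta:\ \Psi(\theta)\ge\Psi(\theta_0)-(\mathcal E+1)\tau-3,\ \ \|\omega\|\le\rho\}$$
is compact and avoids $\det U=0$. All estimates below hold on a compact neighborhood of $\mathcal K$, with constants independent of $\eta$ and $B$.

**Step 1: the first-order term.** The assumptions on $\psi$ give $\nabla_U\ell=\kappa UZ$. With $\Gamma=I+\Pi_\Sigma$,
$$-\langle\nabla\Psi,\nabla\ell\rangle=-\operatorname{tr}Z+\operatorname{tr}(\Sigma Z)+\operatorname{tr}(W^\top NW)=\langle r,\Gamma r\rangle .$$
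For small $a>0$, define
$$\Omega=\int_0^\infty e^{-2at}e^{-t\Theta}\Gamma e^{-t\Theta}dt,\qquad\tilde\Psi=\Psi+(1-a)\chi(\ell)\langle r,\Omega r\rangle .$$
Here $\chi$ is a smooth nonincreasing cutoff that equals 1 near zero and vanishes on $[\ell_0,\infty)$. The operator $\Omega$ is smooth in $\theta$, and $\Theta\Omega+\Omega\Theta=\Gamma-2a\Omega\preceq\Gamma$. Using $\nabla\ell=J^\top r$ and $\chi'\le0$, we get
$$-\langle\nabla\tilde\Psi,\nabla\ell\rangle\ge a\langle r,\Gamma r\rangle-\chi(\ell)\,O(\|r\|^3),$$
with a constant that does not depend on $\ell_0$. Given $a$, choose $\ell_0$ so small that the right side is at least $\frac a2\|r\|^2$ and that $\Psi\le\tilde\Psi\le\Psi+1$.

**Step 2: the second-order term.** Let $v=J^\top\tilde\xi$, whose $U$-component is $\kappa U\xi$. Then
$$\tfrac12D^2\tilde\Psi[v,v]\ge-\tfrac\kappa2\|\xi\|^2-\tfrac12\|v\|^2+(1-a)\langle\Theta\tilde\xi,\Omega\Theta\tilde\xi\rangle-O(\|r\|).$$
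Without the factor $e^{-2at}$ in $\Omega$, the inner product would have mean $\frac12\mathbb E\|v\|^2+h$. That factor lowers it by at most $a\|\tilde\xi\|^2$, because $\Gamma\preceq2I$ and
$$\int_0^\infty(1-e^{-2at})z^2e^{-2tz}dt\le a/2\qquad\text{for all }z\ge0 .$$
Hence
$$\tfrac12\mathbb ED^2\tilde\Psi[v,v]\ge h-\tfrac\kappa2\operatorname{tr}Q-c_1a-O(\|r\|),$$
where $c_1$ depends only on $\mathcal K$.

The same integral bound shows that $h$ is a uniform limit of continuous functions. Also $m_s$ is continuous near $\{r=0\}$ and bounded everywhere. Lemma A.2 and compactness therefore give
$$h-\tfrac\kappa2\operatorname{tr}Q+\mu\|W\|^2-\mu d/\kappa\ \ge\ \operatorname{cost}_s-\mathcal E-a-O(\|r\|).$$

**Step 3: one step of SGD.** Weight decay changes $\tilde\Psi$ by $\frac{\eta^2}B\big(\mu\|W\|^2-\mu d/\kappa+O(\|r\|)\big)$. Choose $a$ with $(c_1+1)a\le\zeta/2$. Expand $\tilde\Psi$ to second order, and apply Lemma A.1 and Steps 1 and 2. The errors are $O(\eta^2\|r\|+\eta^2B^{-3/2}+\eta^3)$, and the first of these is at most $\frac a4\eta\|r\|^2+O(\eta^3)$. For large $B$ and then small $\eta$, we conclude that on $\mathcal K$
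$$\mathbb E[\tilde\Psi_{t+1}-\tilde\Psi_t\mid\theta_t]\ge\frac a4\eta\|r_t\|^2+\frac{\eta^2}B\big(\operatorname{cost}_s(\theta_t)-\mathcal E-\zeta\big). \tag{7}$$

**Step 4: summation.** Let $T'$ be the smaller of $T$ and the exit time from $\mathcal K$. Since $\tilde\Psi$ is bounded above, summing (7) gives
$$\mathbb E\sum_{t<T'}\eta\|r_t\|^2=O(1). \tag{8}$$
Moreover $\langle\nabla\tilde\Psi,J^\top\tilde\xi\rangle=\operatorname{tr}\xi-\operatorname{tr}(\Sigma\xi)+O(\|r\|)=O(\|r\|)$. By Lemma A.1, an increment of $\tilde\Psi$ has conditional variance $O(\eta^2\|r\|^2+\eta^2B^{-2}+\eta^4)$. By (8), the expected total is $O(\eta+1/B)+o(1)$. Doob's inequality now shows that, with probability tending to one,
$$\Psi(\theta_{T'})\ge\Psi(\theta_0)+\frac{\eta^2}B\sum_{t<T'}\operatorname{cost}_s(\theta_t)-(\mathcal E+\zeta)\tau-2 .$$

On this event the iterates can leave $\mathcal K$ only through $\|\omega\|>\rho$. If they do not, then $T'=T$, and the average cost is at most
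$$\mathcal E+\zeta+\big(\sup\Psi-\Psi(\theta_0)+2\big)/\tau+o(1).$$
Letting $\tau\to\infty$ proves the cost bound. Since $\eta T\to\infty$, (8) gives $\operatorname{Avg}[\ell]=0$.

If $\lambda=0$, the estimates involve $\omega$ only through $\phi_\omega$ and its first four derivatives. When these are bounded they range over a set with compact closure, and the proof of Lemma A.2 applies at every point of that closure. All estimates are then uniform in $\omega$, so we may take $\rho=\infty$. ∎

## D Proofs of the corollaries

With fixed features, the evolution of $f$ depends on $\phi$ only through its kernel. When $K$ is invertible, we may take the feature space to be $L^2$, with $C=K$ and $N=K^{1/2}(I-A)K^{1/2}$, where $Ag(x)=\mathbb E[g(x^+)\mid x]$. Blocks are then subspaces preserved by $K$ and $A$, and $\|W\|^2=\sum_i\langle f_i,K^{-1}f_i\rangle$.

### D.1 Proof of Corollary 5.1

Constants here do not depend on $\gamma$ or $\mu$.

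**The kernel.** We claim that for small $\gamma$, in the order of quadratic forms,
$$K\asymp\sum_{j\ge0}\gamma^j(P_j-P_{j-1}),\qquad P_{-1}=0. \tag{9}$$
This is the flat limit of the kernel (see Barthelmé and Usevich, 2021), and we include the short argument. Choose $j_0$ with $P_{j_0}=I$. The form $\langle g,Kg\rangle$ is the squared $L^2(a,b)$ norm of
$$\mathbb E_x\big[g(x)\sigma(\sqrt\gamma\,a^\top x+b)\big]=\sum_{|\beta|\le j_0}\gamma^{|\beta|/2}\langle g,x^\beta\rangle\frac{a^\beta\sigma^{(|\beta|)}(b)}{\beta!}+O\big(\gamma^{(j_0+1)/2}\|g\|\big),$$
where $\beta$ runs over multi-indices. The functions $a^\beta\sigma^{(|\beta|)}(b)$ are linearly independent because $\sigma$ is not a polynomial. So the sum has squared norm comparable to $\sum_{j\le j_0}\gamma^j\|P_jg\|^2$. This dominates the remainder and proves (9).

The tangent kernel adds the features $(\sqrt\gamma\,x,1)\,\sigma'(\sqrt\gamma\,a^\top x+b)$. These obey the same upper bound, so the tangent kernel satisfies (9) too.

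**The blocks.** For $\mathcal I\subseteq[k]$ with $|\mathcal I|=j$, let $\mathcal S_{\mathcal I}$ consist of the functions $g(\alpha)\prod_{i\in\mathcal I}x_i$. This is a joint eigenspace of the coordinate sign flips, which commute with $K$ and $A$, so it is a block. Its invariant functions are the multiples of $\prod_{i\in\mathcal I}x_i$.

Permutations of the first $k$ coordinates make the $\binom kj$ blocks equivalent. They are therefore repeated when $1\le j\le k-1$. The monomial lies in the range of $P_j$, and the block is orthogonal to the range of $P_{j-1}$. Hence (9) gives $\kappa\gtrsim\gamma^j$ and $\bar\kappa\lesssim\gamma^j$. By Theorem 4.1(b),
$$\operatorname{Avg}[\operatorname{cost}_s]\lesssim\gamma^j+\mu\gamma^{-j}.$$

**Low degrees.** Apply (2) with $s=\gamma^{j-1}$ to an orthonormal basis of the range of $P_{j-1}$. By (9), $\operatorname{tr}(P_fP_{j-1})\lesssim m_s$, so
$$\operatorname{Avg}\big[(\operatorname{tr}P_fP_{j-1})^2\big]\lesssim\gamma+\mu/\gamma^{2j-1}. \tag{10}$$

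**High degrees.** Since $\operatorname{Avg}[\ell]=0$, we have $\Sigma\succeq I/2$ on all but a vanishing fraction of steps. On these steps $\operatorname{tr}P_f=d$, and (9) gives $\operatorname{tr}P_f(I-P_j)\lesssim\gamma^{j+1}\|W\|^2$. So for $\mu>0$,
$$\operatorname{Avg}\big[\operatorname{tr}P_f(I-P_j)\big]\lesssim\gamma^{2j+1}/\mu+\gamma. \tag{11}$$

Part (a) follows from (10) and (11). Part (c) is (10) with $j=2$.

For (b), consider the positive semidefinite operator $(I-P_1+P_0)+(I-A)$. It does not depend on $\gamma$, and its null space is $\operatorname{span}(x_1,\dots,x_k)$. It therefore dominates a constant multiple of the projection onto the orthogonal complement of that span. By (a) and $\operatorname{Avg}[\ell]=0$, the average of its trace against $P_f$ tends to zero. Hence $\operatorname{Avg}\big[d-\sum_{i\le k}\operatorname{ev}(f;x_i)\big]\to0$. Since $d=k$, this proves (b). ∎

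### D.2 Proof of Corollary 5.2

The value $R=2^q/\min_{\bar x}\Pr[\bar x]$, with $\bar x$ the original input, does not depend on $\varepsilon$.

(a) For $\mathcal I\subseteq[q]$, the functions $g(x)\prod_{i\in\mathcal I}z_i$ form a block, by symmetry under sign flips of $z$. Its invariant part has dimension between 1 and $|\bar{\mathcal X}|$. The blocks with $|\mathcal I|=\lfloor q/2\rfloor$ are equivalent under permutations, so they are repeated.

As $\varepsilon\to0$, the kernel converges to one that does not depend on $z$. Thus $K\to0$ on these blocks, and their price tends to zero. On the block $\mathcal I=\emptyset$, the operator $K$ converges to an invertible one, so $y=w^\top\phi$ with $\|w\|$ bounded. Theorem 4.1(b) and (2) with $s=1$ give the claim.

(b) Theorem 4.2 applies with $\psi=\varepsilon z$, $\kappa=\varepsilon^2$ and $\rho=\infty$. With $s=\|w\|^{-2}$, inequality (2) gives $\operatorname{ev}(f;y)^2\le4m_s^2=144R^3d^2\|w\|^2\operatorname{cost}_s$. The average cost is at most $Rd^2\varepsilon^2/2$, which proves the bound. ∎
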